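# Recursive estimators with Markovian jumps and a true value on the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive estimator with Markovian jumps searches several disjoint domains and is reset at random when it leaves the current one. Its convergence theory places the true value in the interior of a domain. This paper treats equilibria on the boundary, for smooth algorithms with nondegenerate noise and gains $an^{-\alpha}$, when the mean flow approaches the boundary transversally along a simple dominant eigendirection. Suppose that there is one such equilibrium and that the flow leaves the other domains. If $\alpha<1$, the estimator diverges almost surely but converges in probability, and its mean-square error is asymptotic to $C/\log n$. The constant is explicit and depends on the noise only through the mean field. If $\alpha=1$ and $a$ exceeds a threshold, a factor periodic in $\log\log n$ appears. In both regimes we also find the limit distribution when several boundary equilibria compete. Depending on the gain, the number of jumps is bounded or grows like $\log^*n$, $\log\log n$ or $n^{1-\alpha}/\log n$.

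*Keywords:* Recursive estimation; Stochastic approximation; Markovian jumps; Boundary parameters; Renewal theory; Non-minimum phase zeros

## 1. Introduction

A recursive algorithm of Robbins–Monro type [1] usually has to be confined to a set on which it is well defined. A common device is to reset the estimate whenever it leaves that set. Huang and Hjalmarsson [2] extended this device to a union of disjoint domains by letting a Markov chain choose the reset point. They proved almost sure convergence when the true value is interior to one domain and each other domain is attracted to a point at a positive distance from it. These hypotheses leave out the intermediate case of an equilibrium on the boundary. That case occurs when a prior bound on the parameter is attained. As Section 4 shows, it can also limit the worst-case accuracy over interior values.

For an interior root and a sufficiently stable mean flow, Gerencsér [3] obtained the rate $n^{-1/2}$ in every $L^q$ under resetting. The theory of expanding truncations [4,5] rests on showing that resets eventually stop, and the recent time-uniform bounds of [6] assume an interior root. Boundary roots have been studied for *projected* algorithms, whose error keeps its usual scale and has a reflected diffusion limit [7]. The closest work for our purpose is that of Pemantle [8], extended by Renlund [9], on one-sided convergence of urns and scalar recursions. Pemantle's threshold of slope $1/2$ reappears below as the condition for the jumps to stop. To our knowledge, the accuracy of an estimator whose resets continue forever at a boundary root has not been determined, even for a single interval.

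We determine it under the smoothness and transversality assumptions of Section 2, in any dimension and with the conditionally linear dynamics of [2]. After a reset, the estimate approaches the root until noise pushes it across the boundary, and then it starts again. For the gains covered by Theorem 3.1, the mean-square error is dominated by the rare event of a recent reset. The main work is therefore a local renewal theorem for the jump times, whose spacings grow without bound. As an application, we show that the worst-case mean-square error of a simple estimator of an NMP (non-minimum phase) zero decays no faster than $1/\log n$ when $\alpha<1$.

## 2. Recursive algorithms with jumps and boundary roots

Let $D_1,\dots,D_M\subset\mathbb R^d$ be disjoint compact sets with union $D$, and let $\xi_m\in\operatorname{int}D_m$. Let $(p_{jm})$ be a stochastic matrix with positive entries and stationary distribution $\pi$. Take $\gamma_n=an^{-\alpha}$, where $a>0$ and $0<\alpha\le1$. The algorithm of [2] computes
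$$\Phi_{n+1}=A(x_n)\Phi_n+B(x_n)\eta_n,\qquad x_{n+1-}=x_n+\gamma_{n+1}H(x_n,\Phi_{n+1}).\tag{1}$$
Suppose that $x_n\in D_j$. If $x_{n+1-}\in D_j$, then $x_{n+1}=x_{n+1-}$. Otherwise a *jump* occurs, and an independent draw sets $x_{n+1}=\xi_m$ with probability $p_{jm}$. The algorithm starts at an index $n_0$, from one of the $\xi_m$ and a deterministic $\Phi_{n_0}$.

**Assumption 2.1.** The $\eta_n$ are i.i.d., and $\mathbb Ee^{c|\eta_n|^2}<\infty$ for some $c>0$. For $x$ in a bounded open set $O\supset D$, the functions $A,B,H$ are $C^2$ in all their arguments. They and their first two derivatives are bounded by a polynomial in $|\Phi|$, uniformly in $x$. The joint spectral radius of $A(O)$ is less than one, so that $\|A(z_k)\cdots A(z_1)\|\le C\rho^k$ for some $\rho<1$ and all $z_i\in O$.

Extend $\eta_n$ to all $n\in\mathbb Z$, and put
$$\Phi_n(x)=\sum_{i\ge0}A(x)^iB(x)\eta_{n-1-i},\qquad h(x)=\mathbb EH(x,\Phi_0(x)),$$
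$$\zeta_n(x)=H(x,\Phi_n(x))-h(x),\qquad \Sigma(x)=\sum_{k\in\mathbb Z}\mathbb E\,\zeta_0(x)\zeta_k(x)^T.$$
Let $y_m$ solve the ODE (ordinary differential equation) $\dot y=h(y)$ with $y_m(0)=\xi_m$.

**Assumption 2.2.** The labels split into a set $\mathcal T$ and a nonempty set $\mathcal B$ as follows.

*Transit domains, $m\in\mathcal T$.* Every solution starting in $D_m$ leaves $D_m$. The solution $y_m$ first meets $\partial D_m$ at a time $T_m$. The boundary is a $C^2$ hypersurface near that point, and $y_m$ exits transversally.

*Boundary domains, $m\in\mathcal B$.*

1. Every solution starting in $D_m$ stays in $O$ and converges to a root $x_m^*\in\partial D_m$, and $\Sigma(x_m^*)$ is positive definite.
2. The matrix $\Lambda_m=-h'(x_m^*)$ has a simple eigenvalue $\lambda_m>0$, and its other eigenvalues have larger real parts.
3. Near $x_m^*$ we have $D_m=\{\psi_m\ge0\}$, where $\psi_m$ is $C^2$ and $\nu_m=\nabla\psi_m(x_m^*)\ne0$.
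4. The solution $y_m$ stays in $\operatorname{int}D_m$, and $\langle\nu_m,v_m\rangle>0$.

Here $v_m$ is defined by the standard expansion
$$y_m(s)-x_m^*=e^{-\lambda_ms}\big(v_m+O(e^{-cs})\big),\qquad\Lambda_mv_m=\lambda_mv_m.\tag{2}$$
We set $T_m=\infty$ for $m\in\mathcal B$. If $D_m$ is an interval, conditions 3 and 4 follow from conditions 1 and 2.

## 3. Convergence analysis: the renewal method

Assumptions 2.1 and 2.2 are in force throughout. Let $\lambda_*=\min_{m\in\mathcal B}\lambda_m$. When $\alpha<1$, or $\alpha=1$ and $2a\lambda_*>1$, define for $m\in\mathcal B$ and $0\le r\le\alpha/2$
$$c_m(r)=\begin{cases}r/\lambda_m,&\alpha<1,\\ -a\log\big(1-r/(a\lambda_m)\big),&\alpha=1,\end{cases}\qquad\bar c=\sum_{m\in\mathcal B}\pi_mc_m(\alpha/2).$$
For $\alpha=1$, put $\theta_m=2a\lambda_m/(2a\lambda_m-1)$ if $2a\lambda_m>1$, and $\theta_m=1$ if $m\in\mathcal T$. The *lattice case* is the case in which $\alpha=1$, $2a\lambda_*>1$ and the numbers $\log\theta_m$ generate a discrete group $\varpi\mathbb Z$. The last condition is automatic if there is only one boundary root.

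**Theorem 3.1.** *Let $\alpha<1$, or let $\alpha=1$ and $2a\lambda_*>1$. There is a continuous function $\Psi\ge0$, which is $\varpi$-periodic with mean one in the lattice case and identically one otherwise, such that the following hold.*

*(i) If $f$ is Lipschitz on $D$ and vanishes at every $x_m^*$, $m\in\mathcal B$, then*
$$(\log n)\,\mathbb Ef(x_n)=\frac{\Psi(\log\log n)}{\bar c}\sum_{m=1}^M\pi_m\int_0^{T_m}f(y_m(s))\,ds+o(1).\tag{3}$$

*(ii) The estimate $x_n$ converges in distribution to the law with mass $\pi_mc_m(\alpha/2)/\bar c$ at $x_m^*$, $m\in\mathcal B$. Outside the lattice case,*
$$\mathbb P\{x_n\in D_m,\ |x_n-x_m^*|\ge n^{-r}\}\to\pi_mc_m(r)/\bar c,\qquad0<r\le\alpha/2.\tag{4}$$

*(iii) In the lattice case, for a given initial value of $\Phi$, the function $\Psi$ is nonconstant whenever $n_0$ is large enough.*

In particular, a single boundary root $x_*$ is estimated consistently in probability, and $f(x)=|x-x_*|^2$ in (3) gives the mean-square error. For $\alpha<1$, the error exponent $-\log|x_n-x_*|/\log n$ is asymptotically uniform on $[0,\alpha/2]$.

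Let $N_n$ be the number of jumps up to index $n$. Write $\log^*n$ for the number of logarithms needed to bring $n$ to at most one.

**Theorem 3.2.** *The following hold a.s. (almost surely).*

*(i) If $\alpha<1$, then $N_n\sim an^{1-\alpha}/((1-\alpha)\bar c\log n)$.*

*(ii) If $\alpha=1$ and $2a\lambda_*>1$, then $N_n\sim(a/\bar c)\log\log n$.*

*(iii) If $\alpha=1$ and $2a\lambda_*=1$, then $N_n\sim\log^*n/\pi(\mathcal C)$, where $\mathcal C=\{m\in\mathcal B:\lambda_m=\lambda_*\}$.*

*(iv) If $\alpha=1$ and $2a\lambda_*<1$, then $N_n$ is bounded, and $x_n\to x_m^*$ for a random $m$ with $2a\lambda_m<1$.*

*In cases (i)–(iii), $x_n$ a.s. has no limit. In case (iii), for every $r<1/2$,*
$$\mathbb P\Big\{\min_{m\in\mathcal C}|x_n-x_m^*|\le n^{-r}\Big\}\to1.\tag{5}$$

The proofs use two lemmas on a single visit to a domain, which are proved in the appendices. Below, $c,C,\varepsilon$ are positive constants that may change from line to line. We omit the subscript $m$ when the domain is fixed.

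Define the clock $t_n$ by $t_n-t_{n-1}=\gamma_n$. For $\alpha=1$, normalize it so that $t_n=a\log(n/a)+O(1/n)$. For a starting index $n$, set

| | $\kappa$ | $\Gamma(s)$ | $S_n$ | $L(t)$ |
|---|---|---|---|---|
| $\alpha<1$ | $0$ | $\gamma_n$ | $\log^2n$ | $(\log t)/(1-\alpha)$ |
| $\alpha=1$ | $1/(2a)$ | $e^{-(t_n+s)/a}$ | $\infty$ | $t/a$ |

Then $L(t_n)\sim\log n$, and $\gamma_k=\Gamma(t_k-t_n)(1+O(k^{-c}))$ for $0\le t_k-t_n\le S_n$. Put $\beta_m=\lambda_m-\kappa$.

By Assumption 2.1, the variables $\Phi_k$ are uniformly sub-Gaussian. Hence, for every $K$,
$$\mathbb P\{|\Phi_k|>\log k\text{ for some }k\ge n\}=O(n^{-K}).\tag{6}$$
Call a start $(n,x_n,\Phi_n)$ *admissible* if $|\Phi_n|\le\log n$. Condition on such a start, with $x_n\in D_m$. Let $\tau$ be the index of the next jump and $\ell=t_\tau-t_n$. For $n\le k<\tau$, put $X(s)=x_k$ on $[t_k-t_n,t_{k+1}-t_n)$, and put $X(\ell)=x_{\tau-}$. Let $y$ be the ODE solution from $x_n$. The abbreviation w.h.p. means with conditional probability $1-O(n^{-\varepsilon})$, uniformly over admissible starts.

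**Lemma 3.3.** *Let $m\in\mathcal B$. On an extended probability space there is a Brownian motion $w$ with covariance $\Sigma(x_m^*)$ such that $G(s)=\int_0^se^{-\Lambda(s-r)}\Gamma(r)^{1/2}dw(r)$ has the following property. For each fixed $\delta>0$, w.h.p., for all $s\le\ell\wedge S_n$,*
$$|X(s)-y(s)-G(s)|\le n^{-\varepsilon}\big(e^{-\lambda s}+\Gamma(s)^{1/2}\big),\tag{7}$$
$$|G(s)|\le n^{-\varepsilon}e^{-\lambda s}+\Gamma(s)^{1/2-\delta}.\tag{8}$$
*Here $\varepsilon$ does not depend on $\delta$. If $m\in\mathcal T$ and $T$ is fixed, then w.h.p. $|X(s)-y(s)|\le n^{-\varepsilon}$ for $s\le\ell\wedge T$, as long as $y$ remains in a fixed compact subset of $O$.*

**Lemma 3.4.** *(a) From any admissible start, w.h.p., $\ell\le C$ if $m\in\mathcal T$, $\ell\le C\log n$ if $\beta_m>0$, and $\ell\le n^2$ if $\beta_m=0$.*

*(b) Suppose in addition that $x_n=\xi_m$.*

- *If $m\in\mathcal T$, then $|\ell-T_m|\le n^{-\varepsilon}$ w.h.p.*
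- *If $\beta_m>0$, put $\sigma_m(n)=-\log\Gamma(0)/(2\beta_m)$. There is a variable $Y$, whose law depends only on $m$, such that $|\ell-\sigma_m(n)-Y|\le n^{-\varepsilon}$ w.h.p. For each fixed $\delta'>0$, w.h.p. $|X(s)-x_m^*|\asymp e^{-\lambda s}$ for $s\le\sigma_m(n)-\delta'\log n$.*
- *If $\beta_m=0$, then $\ell\ge n^{1/2}$ w.h.p. Uniformly over starts, $\ell/n$ converges in law to an atomless distribution on $(0,\infty)$.*
- *If $\beta_m<0$, then $\ell=\infty$ w.h.p.*

*(c) The variable $Y$ has a Lipschitz density $g_m$, and $g_m(y)\le Ce^{-c|y|}$.*

Let $\tau_k$ be the index of the $k$th jump, with $\tau_0=n_0$. Let $u_k=t_{\tau_k}$, and let $J_k$ be the label entered. Call the $k$th visit *regular* if its start is admissible and its length obeys the bounds of Lemma 3.4.

When $\beta_{J_k}>0$, draw $Y_k$ from the conditional law of $Y$ given that visit, using fresh randomness. At an inadmissible start, draw it independently with density $g_{J_k}$. Put $Y_k=T_{J_k}$ for transit visits. Given the history up to $\tau_k$, the variables $Y_k$ and $J_{k+1}$ are then independent, with laws determined by $J_k$.

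A late visit with an admissible start lasts at least a fixed positive time with conditional probability at least $1/2$. A unit clock interval near $t_n$ contains $O(n)$ indices. Together with (6), these facts give
$$\sup_t\mathbb E\big(\#\{k:u_k\in[t,t+1]\}\big)^2<\infty.\tag{9}$$

**Proof of Theorem 3.1.** The central claim is that, for every label $m$ and every compactly supported Lipschitz function $\varphi\ge0$,
$$L(t)\,\mathbb E\sum_k\varphi(u_k-t)1_{\{J_k=m\}}=\frac{\pi_m}{\bar c}\Psi(\log L(t))\int\varphi+o(1),\qquad t\to\infty.\tag{10}$$
There are five steps. Step 1 proves (10) for $\alpha<1$. Steps 2 and 3 prove it for $\alpha=1$ and give (iii). Steps 4 and 5 deduce (i) and (ii).

*Step 1: the case $\alpha<1$.* Write $L=L(t)$, and choose $n$ with $t_n\le t<t_{n+1}$. Indices with clock time in $[t-L^{23},t+L]$ equal $n(1+O(n^{-c}))$. Thus each $\sigma_j$ varies by $O(n^{-c})$ on this window. By (6) and Lemma 3.4(a), the first jump in the window occurs within time $CL$, except with probability $O(n^{-c})$.

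From that jump, run a Markov renewal process with the same labels and with holding times $\max\{1,\sigma_j(n)+Y_k\}$ for $j\in\mathcal B$ and $T_j$ for $j\in\mathcal T$. It crosses the window in $O(L^{23})$ visits. By Lemma 3.4, its jump times in the window differ from the true ones by $O(n^{-c})$, except with probability $O(n^{-c})$. By (9) and Cauchy–Schwarz, it suffices to prove (10) for this process.

Its stationary version enters $m$ at rate $\pi_m/(\bar cL(1+o(1)))$. We couple the two processes in the classical way [10]. Fix $j_0\in\mathcal B$. Both enter $j_0$ within time $L^2$ of the start of the window, except with probability $O(e^{-cL})$. Consider their next $N=\lceil L^{20}\rceil$ returns to $j_0$.

By Lemma 3.4(c), the holding time in $j_0$ has a uniform component of fixed weight and width. Except with exponentially small probability, at least $cN$ of the $N$ holding times come from that component. Their sum has a unimodal density bounded by $CN^{-1/2}$. A shift by $L^2$ therefore changes its law by $O(L^2N^{-1/2})=O(L^{-8})$ in total variation.

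We can thus make the $N$th return times, and all later jumps, coincide with probability $1-O(L^{-8})$. By Chebyshev's inequality, these returns are completed within time $L^{22}$ with probability $1-O(L^{-8})$. The two expected sums in (10) differ by $o(1/L)$, which proves (10) with $\Psi=1$.

*Step 2: an affine chain for $\alpha=1$.* Here $t_n+\sigma_j(n)=\theta_jt_n$. Consider the chain $\hat u_{k+1}=\theta_{J_k}\hat u_k+Y_k$, started at $(\hat u_0,J_0)=(u,j)$. We have $\hat u_k=\Theta_k(u+W_k)$, where
$$\Theta_k=\prod_{i<k}\theta_{J_i},\qquad W_k=\sum_{i<k}\frac{Y_i}{\Theta_{i+1}}.$$
Since $\mathbb E\Theta_k^{-1}$ decays geometrically, $W^*=\sum_i|Y_i|/\Theta_{i+1}$ has moments of all orders. Define
$$V_t(u,j)=t\,\mathbb E\sum_k\varphi(\hat u_k-t)1_{\{J_k=m\}}.$$

Let $k_1$ be the first $k$ with $J_k\in\mathcal B$. Given the labels, let $q$ be the density of $Y_{k_1}/\theta_{J_{k_1}}$, and let $W_k'$ be $W_k$ with this summand removed. Put $z_k=t/\Theta_k$. Integrating out $Y_{k_1}$ gives
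$$\begin{aligned}V_t(u,j)={}&t\,\mathbb E\sum_{k\le k_1}\varphi(u+W_k-t)1_{\{J_k=m\}}\\&+\int\varphi(r)\,\mathbb E\sum_{k>k_1}1_{\{J_k=m\}}\,z_k\,q\Big(z_k+\frac r{\Theta_k}-u-W_k'\Big)dr.\end{aligned}\tag{11}$$
The first sum vanishes unless $t\le|u|+W^*+C$. The second is bounded by a constant multiple of
$$\Xi=\sum_kz_k\exp\{-c(z_k-|u|-W^*)_+\}.$$
The number of $k$ with $z_k\in[2^i,2^{i+1})$ has a uniformly bounded fourth moment, because every transition has probability bounded below of entering $\mathcal B$. Hence
$$\|\Xi\|_2\le C\sum_{i\in\mathbb Z}2^i\min\{1,(1+|u|)^24^{-i}\}\le C(1+|u|).$$
Lemma 3.4(c) also gives
$$|q(y)-q(y')|\le C|y-y'|^{1/2}(e^{-c|y|}+e^{-c|y'|}).$$
It follows that, uniformly in $t\ge1$,
$$V_t(u,j)\le C(1+|u|),\qquad|V_t(u,j)-V_t(u',j)|\le C\Delta(u,u'),\tag{12}$$
where $\Delta(u,u')=(1+|u|+|u'|)\min\{1,|u-u'|^{1/2}\}$. For fixed $t$, (11) also shows that $V_t$ is bounded and tends to zero as $u\to\infty$.

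Now fix $u$ and let $t\to\infty$. For fixed $l\ge1$, the terms of (11) with $k\le k_1+l$ tend to zero. In the remaining terms, delete $r/\Theta_k$ and replace $W_k'$ by $W'_{k_1+l}$. By the estimates for $q$ and $\|\Xi\|_2$, the error tends to zero as $l\to\infty$, uniformly in $t$.

At successive visits to $m$, the values $\log\Theta_k$ form a delayed renewal process. Its mean increment is $\mu/\pi_m$, where $\mu=\sum_i\pi_i\log\theta_i=\bar c/a$. The cycles $m\to m$ and $m\to i\to m$ show that its increments generate the same group as the $\log\theta_i$.

We use the key renewal theorem [11]. For a renewal process $(R_k)$ with mean increment $\mu_0$ and a continuous $F(z)=O(e^{-|z|})$, it states that $\mathbb E\sum_kF(z-R_k)\to\mu_0^{-1}\int F$ in the nonlattice case. For a process on $\varpi\mathbb Z$ with span $\varpi$, the sum is $\varpi\mu_0^{-1}\sum_iF(z-i\varpi)+o(1)$.

Apply this conditionally on the first $k_1+l$ steps, with $F(z)=e^zq(e^z-u-W'_{k_1+l})$. The bound on $\Xi$ justifies dominated convergence. Letting $l\to\infty$ yields
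$$V_t(u,j)=\frac{\pi_m}\mu\Psi_{u,j}(\log t)\int\varphi+o(1).\tag{13}$$
In the nonlattice case, $\Psi_{u,j}$ is the constant $\mathbb P\{u+W_\infty>0\}$. In the lattice case, $\Psi_{u,j}/\varpi$ is the continuous density of $\log(u+W_\infty)$ modulo $\varpi$, restricted to the event $u+W_\infty>0$.

*Step 3: transfer to the algorithm.* Put $u'_{k+1}=\theta_{J_k}u_k+Y_k$ and $\Delta_k=\Delta(u_{k+1},u'_{k+1})$. We claim that
$$\sum_k\mathbb E\Delta_k<\infty.\tag{14}$$
For a large constant $C_1$,
$$\Delta_k\le(1+C_1|u_k|+|u'_{k+1}|)\min\{1,|u_{k+1}-u'_{k+1}|^{1/2}\}+u_{k+1}1_{\{u_{k+1}>C_1|u_k|\}}.$$
At an admissible start, Lemma 3.4 and Cauchy–Schwarz bound the conditional mean of the first term by $C(1+|u_k|)e^{-cu_k}$. This is summable in expectation by (9). Inadmissible starts contribute a finite amount by (6).

For each large integer $i$, at most one $k$ has a nonzero second term with $u_{k+1}\in(i,i+1]$. There is then no jump in $[2i/C_1,i]$. By Lemma 3.4(a), this has probability $O(e^{-ci})$. This proves (14), and by induction it also gives $\mathbb E|u_k|<\infty$ for every $k$.

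The definition of $V_t$ implies
$$\mathbb EV_t(u_k,J_k)=t\,\mathbb E\varphi(u_k-t)1_{\{J_k=m\}}+\mathbb EV_t(u'_{k+1},J_{k+1}).$$
Sum over $k\ge K$. Since $\mathbb EV_t(u_k,J_k)\to0$ as $k\to\infty$, (12) gives
$$\Big|t\,\mathbb E\sum_{k\ge K}\varphi(u_k-t)1_{\{J_k=m\}}-\mathbb EV_t(u_K,J_K)\Big|\le C\sum_{k\ge K}\mathbb E\Delta_k.\tag{15}$$
The omitted terms with $k<K$ vanish as $t\to\infty$, because $\mathbb E|u_k|<\infty$.

Let $\Psi^{(K)}=\mathbb E\Psi_{u_K,J_K}$. These continuous functions are constant or periodic, and they do not depend on $m$ or $\varphi$. By (12)–(15) and dominated convergence, they form a uniformly Cauchy sequence. Their means tend to one because $u_K\to\infty$. Thus (10) holds with $\Psi(z)=\lim_K\Psi^{(K)}(z+\log a)$.

For (iii), the bound in (14) is uniform in $n_0$. By (15) with $K=0$, the function $\Psi(\cdot-\log a)-\Psi^{(0)}$ is bounded uniformly in $n_0$. As $n_0\to\infty$, the variable $\log(u_0+W_\infty)$ concentrates near $\log u_0$, so $\max\Psi^{(0)}\to\infty$. Since $\Psi$ has mean one, it is eventually nonconstant.

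*Step 4: proof of (i).* Let $t=t_n$ and $\omega=(2/\lambda_*)\log\log n$. Apply Lemmas 3.3 and 3.4 at the last index with clock time at most $t-\omega$, and at every later jump up to $t$. By (6) and (9), their conclusions hold simultaneously with probability $1-O(n^{-c})$. Work on that event.

If there is no jump in $(t-\omega,t]$, the current domain is a boundary domain, and
$$f(x_n)=O(e^{-\lambda_*\omega}+n^{-c})=o(1/\log n).$$
Otherwise $x_n$ is within $n^{-c}$ of the ODE solution issued at the last jump. All earlier visits begun in the window are transit visits, since boundary visits last at least $c\log n$ w.h.p. With $f_m(s)=f(y_m(s))$ on $[0,T_m)$ and $f_m=0$ elsewhere, we obtain
$$f(x_n)=\sum_kf_{J_k}(t-u_k)1_{\{t-u_k<\omega\}}+o(1/\log n),$$
unless $|t-u_k-T_{J_k}|\le n^{-c}$ for some $k$. By (10), this exception has probability $o(1/\log n)$.

Each $f_m$ is piecewise continuous and decays exponentially. Also, by (10), the expected number of jumps in each unit subinterval of the window is $O(1/\log n)$. We may therefore truncate $f_m$, bound it above and below by Lipschitz functions, and apply (10). This proves (3).

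*Step 5: proof of (ii).* Fix $m\in\mathcal B$ and $0<r<r'<\alpha/2$. With $t=t_n$ and $L=L(t)$, let
$$I=[t-r'L/\lambda_m,\ t-rL/\lambda_m].$$
A jump into $D_m$ at a time $u\in I$ has index $n'\ge n^c$, and $t-u\le\sigma_m(n')-c\log n$. By Lemma 3.4, w.h.p. this visit is still in progress at index $n$, and $|x_n-x_m^*|\asymp e^{-\lambda_m(t-u)}$.

At most one visit is in progress at index $n$, and the expected number of exceptional visits begun in $I$ is $o(1)$. Integrating (10) over $I$ gives
$$\mathbb P\{x_n\in D_m,\ n^{-r'-o(1)}\le|x_n-x_m^*|\le n^{-r+o(1)}\}\ge\frac{\pi_m}{\bar c}\int_{c_m(r)}^{c_m(r')}\Psi(\log L-z/a)\,dz-o(1).$$
As $r\downarrow0$ and $r'\uparrow\alpha/2$, the integral tends to $c_m(\alpha/2)$ uniformly in $n$. In the lattice case this holds because $c_m(1/2)/a=\log\theta_m$ is a period of $\Psi$. The limiting lower bounds sum to one over $m\in\mathcal B$, so no probability is left over. This gives the limit law. Splitting $(0,\alpha/2)$ at a given exponent gives (4) in the same way. ∎

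**Proof of Theorem 3.2.** Step 1 decides whether the jumps stop, Steps 2 and 3 count them, and Step 4 proves (5).

*Step 1: termination.* Apply Lemma 3.4(a) at deterministic indices tending to infinity. It shows that every visit with $m\in\mathcal T$ or $\beta_m\ge0$ ends a.s. In cases (i)–(iii) there are thus infinitely many jumps. By the conditional Borel–Cantelli lemma, infinitely many visits to each boundary domain run from $\xi_m$ to within $o(1)$ of $x_m^*$. Hence $x_n$ has no limit.

In case (iv), each late jump with an admissible start has conditional probability at least $\frac12\min p_{jm}$ of being the last. By (6), there are a.s. finitely many jumps, and the final label has $\beta_m<0$. Lemma 3.3, applied at indices tending to infinity, gives $x_n\to x_m^*$.

*Step 2: the case $\alpha<1$.* During a visit begun at index $n$, apply Lemma 3.4(a) afresh after every $C\log n$ units of clock time. Stop the visit length at the first inadmissible restart, or after $\log^2n$ restarts. By (6) and Borel–Cantelli, this stopping affects only finitely many visits.

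The stopped length divided by $\log n$ has a geometric tail. At admissible starts its conditional mean is therefore $c_m(\alpha/2)+o(1)$ for $m\in\mathcal B$, and $o(1)$ for $m\in\mathcal T$. The martingale strong law and the ergodic theorem for $(J_k)$ give
$$\sum_{k<K}\frac{u_{k+1}-u_k}{\log\tau_k}\sim\bar cK.$$
The increments are eventually $O(\log^3\tau_k)$, so the left side is asymptotic to $\int^{u_K}dt/L(t)\sim u_K/L(u_K)$. Since $t_n\sim an^{1-\alpha}/(1-\alpha)$, (i) follows.

*Step 3: the case $\alpha=1$.* By (9), $\mathbb E\sum_k\tau_k^{-\varepsilon}<\infty$. Hence only finitely many visits are irregular. In case (ii),
$$u_{k+1}=\theta_{J_k}u_k+Y_k+o(1),$$
with $Y_k=O(\log k)$ and $u_k\ge ck$ eventually. Thus $\log u_k\sim k\bar c/a$, which gives (ii).

In case (iii), let $b_i$ and $b_i'$ be the clock times at which the $i$th visit to $\mathcal C$ begins and ends. Each other late visit multiplies the clock by at most a constant. A.s. there are $O(\log i)$ such visits between $b_i'$ and $b_{i+1}$. By Lemma 3.4, eventually
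$$e^{cb_i}\le b_i'\le b_{i+1}\le e^{Cb_i}.\tag{16}$$
Therefore $\log^*b_i=i+O(1)$. Visits to $\mathcal C$ have asymptotic frequency $\pi(\mathcal C)$, and (iii) follows.

*Step 4: proof of (5).* Fix $K>1$. Let $b$ be the first $b_i$ in $[c'\log t,C'\log t]$, if there is one, where $c'$ is small and $C'$ is large. Consider the run of jumps from the end of that visit through the next entry into $\mathcal C$. By (16), with probability tending to one, every jump in $[t/K,2t]$ belongs to this run.

The number of jumps in the run is tight. Conditionally on the history at $b$, Lemma 3.4 shows that the logarithms of their times have the form
$$b/a+\chi_t+\log\Theta_j+o_{\mathbb P}(1).\tag{17}$$
Here $\chi_t$ converges in law, uniformly over admissible starts with a given label, to an atomless distribution on $\mathbb R$. The factors $\Theta_j$ are products of the multipliers $\theta$ of the following visits, and they are independent of $\chi_t$.

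Because the limit law is atomless, (17) shows that the probability of a jump in $[t-K',t+K']$ tends to zero for each fixed $K'$. By tightness in (17), a jump in $[t/K,t]$ forces $|b-a\log t|\le K'$, outside an event whose probability is small when $K'$ is large. But $b$ is itself a jump time. Applying the first conclusion at time $a\log t$, we find that the probability of a jump in $[t/K,t]$ tends to zero.

Take $t=t_n$ and $K$ large, and apply the lemmas at clock time $t/K$. With probability tending to one, the label is in $\mathcal C$, since any other visit would end before $t$. Then (7) and (8) give
$$|x_n-x_m^*|\le Cn^{-(1-1/K)/2}+Cn^{-1/2+\delta}.$$
As $K$ and $\delta$ are arbitrary, (5) follows. ∎

## 4. An application: estimation of an NMP zero

In this section $u_n$ and $y_n$ denote the input and output of the system
$$y_n=u_n-zu_{n-1}+e_n.$$
The sequences $u_n$ and $e_n$ are independent Gaussian white noises with variances $1$ and $\sigma^2>0$. Suppose it is known that $1<z_0\le|z|\le z_1$, but the sign of $z$ is unknown. Take $D_1=[-z_1,-z_0]$ and $D_2=[z_0,z_1]$, reset points $\mp\xi$ with $z_0<\xi<z_1$, and $p_{jm}=1/2$. The gradient recursion is
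$$x_{n+1-}=x_n+\gamma_{n+1}u_n(u_{n+1}-x_nu_n-y_{n+1}).$$
It has the form (1), with $\Phi_n=(u_n,u_{n-1},e_n)^T$, a nilpotent matrix $A$, and $h(x)=z-x$.

Let $z=z_0$. Then $D_1$ is a transit domain, and $D_2$ is a boundary domain with $\lambda_2=1$ and $\Sigma(z_0)=\sigma^2$. For $f(x)=(x-z_0)^2$, the two integrals in (3) are
$$\tfrac12\big((\xi+z_0)^2-4z_0^2\big)\quad\text{and}\quad\tfrac12(\xi-z_0)^2.$$
For $\alpha<1$ we have $\bar c=\alpha/4$, and therefore
$$\mathbb E(x_n-z_0)^2\sim\frac{2(\xi^2-z_0^2)}{\alpha\log n}.\tag{18}$$
Neither $a$ nor $\sigma^2$ appears. For $\gamma_n=1/n$, we obtain
$$\mathbb E(x_n-z_0)^2=\frac{\xi^2-z_0^2}{\log2}\cdot\frac{\Psi(\log\log n)+o(1)}{\log n},$$
where $\Psi$ has period $\log2$. For $\gamma_n=1/(2n)$, the jumps never stop, but $N_n\sim2\log^*n$.

Formula (18) also bears on interior values. A tentative iterate a.s. avoids the four endpoints. For fixed $n$, dominated convergence then shows that the mean-square error is continuous in $z$. Hence, for $\alpha<1$,
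$$\liminf_{n\to\infty}\ (\log n)\sup_{z_0<z<z_1}\mathbb E_z(x_n-z)^2\ge\frac{2(\xi^2-z_0^2)}\alpha.$$
No polynomial mean-square rate holds uniformly over the interior.

## 5. Conclusion

Under Assumptions 2.1 and 2.2, the jumps stop only when $\alpha=1$ and $2a\lambda_*<1$. When $\alpha<1$ or $2a\lambda_*>1$, they determine both the limit distribution and the leading term of the mean-square error. The assumptions exclude corners, tangential or spiralling approach to the boundary, and the discontinuous functions $H$ allowed in [2]. The exact mean-square error at the critical gain is not determined here.

## Appendix A. Proof of Lemma 3.3

We condition on the start and use independent copies of the $\eta_i$, $i<n$, in the frozen processes.

*Step 1: partial sums.* Resampling the innovations at lags greater than $l$ changes $\zeta_i(x)$ and its derivative by $O(\rho_1^l)$ in every $L^p$, for some $\rho_1<1$. Decompose each variable into martingale differences according to the lag, and apply Burkholder's inequality. Any sum of $N$ consecutive terms then has $L^p$ norm $O(N^{1/2})$.

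Apply a union bound over pairs $l>k\ge n$ and over a grid in $x$ of mesh $1/l$, using second derivatives between grid points. For every $\delta>0$, with probability $1-O(n^{-1})$,
$$\Big\|\sum_{i=k+1}^l\zeta_i\Big\|_{\mathrm{Lip}(D)}\le l^\delta(l-k)^{1/2}\qquad\text{for all }l>k\ge n.\tag{A.1}$$
The norm here is the supremum plus the Lipschitz constant.

*Step 2: Gaussian approximation.* We use the blocking method of [12] and the following theorem of Bonis [13]. For centered i.i.d. vectors with identity covariance and finite fourth moment, the normalized sum of $g$ terms is within $Cg^{-1/2}$ of the standard Gaussian in the Wasserstein distance of order two. The constant is bounded in terms of the dimension and the fourth moment.

Take $N$ consecutive variables $\zeta_i(x_m^*)$. Replace each by its conditional expectation given the last $l=\lceil\log^2N\rceil$ innovations, at a cost smaller than any power of $N$. Form blocks of length $\lfloor N^{1/4}\rfloor$ and discard the first $l$ terms of each. The maximal partial sum of the discarded pieces is $O(N^{3/8}\log N)$ in $L^2$. The retained block sums are i.i.d., with covariance $N^{1/4}\Sigma+O(l)$ and fourth moment $O(N^{1/2})$.

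Collect the blocks into about $N^{1/20}$ equal groups. Each group sum can be coupled to the corresponding increment of a Brownian motion $\tilde w$ of covariance $\Sigma$. The $L^2$ error is $O(N^{1/4})$, including the correction of the covariance. The maximal error at group endpoints is thus $O(N^{0.4})$ in $L^2$. Within groups, the moment bounds show that both processes oscillate by at most $N^{0.48}$, except with probability $O(N^{-1})$.

Repeat the construction on consecutive stretches of lengths $N,2N,4N,\dots$, with $N=\lceil1/\gamma_n\rceil$. Their retained blocks use disjoint innovations, so the Brownian pieces can be taken independent. W.h.p.,
$$\Big|\sum_{i=n+1}^{n+j}\zeta_i(x_m^*)-\tilde w(j)\Big|\le C(j\vee N)^{0.49}\qquad\text{for all }j.\tag{A.2}$$
Define $w$ by mapping each interval $[k-n-1,k-n]$ linearly onto $[t_{k-1}-t_n,t_k-t_n]$ and multiplying the increments of $\tilde w$ there by $\gamma_k^{1/2}$. Then $w$ is a Brownian motion with covariance $\Sigma$.

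*Step 3: the integral equation.* Take $\delta$ small. With probability $1-O(n^{-1})$, the innovations and the actual and frozen states at every index $k\ge n$ are $O(\log k)$. Before the jump, the steps of $x_k$ are then at most $k^\delta\gamma_k$. Subtracting the actual and frozen state recursions and using the product bound in Assumption 2.1 gives
$$|H(x_k,\Phi_{k+1})-h(x_k)-\zeta_{k+1}(x_k)|\le k^{2\delta}(\gamma_k+\rho^{k-n}).\tag{A.3}$$

Translate so that $x_m^*=0$. Consider a clock interval $[s,s']\subset[0,\ell\wedge S_n]$ of length at most one, and write $\Gamma=\Gamma(s)$. Divide it into blocks of $\lceil\Gamma^{-1/4}\rceil$ steps, and freeze $x_k$ and $\gamma_k$ on each block. By (A.1),
$$\Big|\sum\gamma_{k+1}\big(\zeta_{k+1}(x_k)-\zeta_{k+1}(0)\big)\Big|\le\Gamma^{-C\delta}\Big(\Gamma^{3/4}+\Gamma^{1/8}\sup_{[s,s']}|X|\Big).$$
By (A.2) and summation by parts, $\sum\gamma_k\zeta_k(0)$ equals the integral of the step function $\gamma_k^{1/2}$ against $dw$, up to $O(\Gamma^{0.505})$. Replacing that step function by $\Gamma(\cdot)^{1/2}$ adds a Gaussian error of variance $O(\Gamma^{1+c})$.

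Consequently, for some $\varepsilon_0\in(0,1/8)$, w.h.p.,
$$X(s)=x_n+\int_0^sh(X)\,dr+\int_0^s\Gamma^{1/2}dw+R(s),$$
where, on all such intervals,
$$|R(s')-R(s)|\le\Gamma(s)^{\varepsilon_0}\Big(\Gamma(s)^{1/2}+\sup_{[s,s']}|X|\Big).\tag{A.4}$$

For $m\in\mathcal T$, the same blocks, with (A.1) and (A.3), give $X(s)=x_n+\int_0^sh(X)\,dr+O(n^{-c})$ on bounded intervals. Gronwall's inequality proves the last assertion of the lemma.

*Step 4: stability.* For $0<p'<p$ and $s\le S_n$,
$$\sum_{0\le j\le s}e^{-\lambda(s-j)}\Gamma(j)^p\le o(1)\big(\Gamma(0)^{p'}e^{-\lambda s}+\Gamma(s)^{p'}\big).\tag{A.5}$$
Indeed, $e^{-\lambda(s-j)}\Gamma(j)^{p'}$ is monotone in $j$, and $\sum_{j\le S_n}\Gamma(j)^{p-p'}\to0$.

With probability $1-O(n^{-1})$, the oscillation of $\int\Gamma^{1/2}dw$ on every $[j,j+1]$, $j\le S_n$, is at most $\Gamma(j)^{1/2-\delta/2}$. Since $\|e^{-\Lambda s}\|\le Ce^{-\lambda s}$, integration by parts and (A.5) give
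$$|G(s)|\le\Gamma(0)^{1/4}e^{-\lambda s}+\Gamma(s)^{1/2-\delta}$$
for every fixed $\delta\le1/4$. This proves (8). For the rest of the proof, fix $\delta<\varepsilon_0/2$.

Put $E=X-y-G$. Uniformly in the start, $|y(s)|\le Ce^{-\lambda s}$. While $E$ is small, Taylor's formula gives
$$dE=-\Lambda E\,ds+O\big((|y|+|G|+|E|)(|G|+|E|)\big)ds+dR.$$
Let $\bar E(s)=\Gamma(0)^{\varepsilon_0/4}e^{-\lambda s}+\Gamma(s)^{1/2+\varepsilon_0/4}$, and stop when $|E|$ first exceeds $\bar E$. The steps of $X$ are $o(\bar E)$, so $|E|\le2\bar E$ up to and including that time.

On $[j,j+1]$, both the oscillation of $R$ and the term $(|y|+|G|)|G|$ are then at most
$$C\big(\Gamma(j)^{1/2+\varepsilon_0/2}+\Gamma(j)^{\varepsilon_0}e^{-\lambda j}+\Gamma(0)^{1/4}e^{-2\lambda j}\big).$$
Variation of constants and (A.5) give
$$|E(s)|\le o(1)\bar E(s)+C\int_0^se^{-\lambda(s-r)}\big(e^{-\lambda r}+\Gamma(r)^{1/4}\big)|E(r)|\,dr.$$
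The factor in parentheses has bounded integral on $[0,S_n]$. Also, $e^{\lambda r}\bar E(r)\le2e^{\lambda s}\bar E(s)$ for $r\le s$. Gronwall's inequality applied to $e^{\lambda s}|E(s)|$ yields $|E|\le o(1)\bar E$. The stopping time is therefore not reached, and (7) follows. ∎

## Appendix B. Proof of Lemma 3.4

The decomposition of an exit time into a logarithmic term and a random correction is familiar from small-noise problems near saddle points [14]. Here it is needed at a stable boundary point, with a polynomial error.

*Step 1: transit domains.* By compactness, every solution from $D_m$ reaches a fixed positive distance from $D_m$ within a fixed time, while staying in a compact subset of $O$. Lemma 3.3 gives (a). Transversality gives (b).

*Step 2: the case $\beta<0$.* For every boundary domain, (2) and Assumption 2.2 imply
$$\operatorname{dist}(y_m(s),\mathbb R^d\setminus D_m)\ge ce^{-\lambda s},\qquad s\ge0.\tag{B.1}$$
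If $\beta<0$ and $\delta$ is small, (7) and (8) give $|X-y_m|\le o(1)e^{-\lambda s}$ for all $s\le\ell$. Thus $\ell=\infty$.

*Step 3: the case $\beta>0$.* The process $U=\Gamma^{-1/2}G$ solves
$$dU=-(\Lambda-\kappa I)U\,ds+dw,\qquad U(0)=0.\tag{B.2}$$
Write $\sigma=\sigma_m(n)$, so that $e^{-\lambda s}\Gamma(s)^{-1/2}=e^{-\beta(s-\sigma)}$. Let $\bar U$ be the two-sided stationary solution of this equation with the same noise, with time shifted by $\sigma$. Define
$$Z(r)=e^{-\beta r}v+\bar U(r),\qquad Y=\inf\{r\in\mathbb R:\langle\nu,Z(r)\rangle\le0\}.$$
Since $(\Lambda-\kappa I)v=\beta v$, the process $Z$ solves the same time-homogeneous equation. For $r\ge0$,
$$\mathbb P\{Y\le-r\}\le C\exp(-ce^{2\beta r}),\qquad\mathbb P\{Y>r\}\le Ce^{-cr}.\tag{B.3}$$
The first bound follows from Gaussian bounds for $\bar U$ on unit intervals, and it also holds for the hitting time of level one. The second is the exponential tail of the entrance time of a stable, nondegenerate Ornstein–Uhlenbeck process into an open set.

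Fix $\delta'>0$ and take $\delta$ small relative to $\delta'$. For $s\le\sigma-\delta'\log n$, (7) and (8) give $|X-y_m|\le o(1)e^{-\lambda s}$. By (B.1) there is no exit, and $|X(s)-x_m^*|\asymp e^{-\lambda s}$.

Now let $\delta'$ be small. On the window $|s-\sigma|\le\delta'\log n$, w.h.p. $|Z(s-\sigma)|\le n^{2\beta\delta'}$. Equations (2) and (7) give, up to time $\ell$,
$$\Gamma(s)^{-1/2}\psi(X(s))=\langle\nu,Z(s-\sigma)\rangle+O(n^{-\varepsilon_1}),$$
where $\varepsilon_1>0$ does not depend on $\delta'$. By (B.3), w.h.p. both $\ell-\sigma$ and $Y$ lie between the hitting times of the levels $\pm Cn^{-\varepsilon_1}$ by $\langle\nu,Z\rangle$, provided that these times are close together.

They are close for the following reason. Within time $n^{-\varepsilon_1}$ after the first of them, the Brownian part falls by $n^{-2\varepsilon_1/3}$, except with probability $O(n^{-\varepsilon_1/6})$. The drift contributes only $O(n^{-\varepsilon_1+2\beta\delta'})$. For small $\delta'$, the second level is therefore reached within that time. This proves (b).

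For an arbitrary start and $s\in[2\sigma,3\sigma]$, the normalized ODE term is $o(1)$. On this interval $\langle\nu,U\rangle$ falls below $-1$ with probability $1-O(e^{-c\sigma})$. This proves (a).

*Step 4: the case $\beta=0$.* In (B.2), $U$ is the sum of $w_0(s)v$, where $w_0$ is a nondegenerate scalar Brownian motion, and a stable Ornstein–Uhlenbeck process. W.h.p. the latter is $O(\log n)$ on $[0,n^2]$, and $|U|\le n^{1/3}$ on $[0,n^{1/2}]$. By (7) and (B.1), there is no exit before time $n^{1/2}$. For $n^{1/2}\le s\le\ell\wedge n^2$,
$$\Gamma(s)^{-1/2}\psi(X(s))=\langle\nu,v\rangle\big(\sqrt{n/a}+w_0(s)\big)+o(\sqrt n).$$
By Brownian scaling, $\ell/n$ converges in law to the hitting time of $-a^{-1/2}$ by $w_0$. For an arbitrary start, the deterministic term is $O(\sqrt n)$. The same estimate then gives $\ell\le n^2$ w.h.p.

*Step 5: the density.* We use higher-order differences, in the spirit of [15]. Let $F(t)=\mathbb P\{Y>t\}$, and let $p_r$ be the Gaussian density of $Z(r)$. Let $Q(z,s)$ be the probability that the diffusion started at $z$ stays in $\{\langle\nu,\cdot\rangle>0\}$ for time $s$. By time homogeneity, for $t\ge r$ and $b\ge0$,
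$$\Big|F(t+b)-\int p_{r+b}(z)Q(z,t-r)\,dz\Big|\le\mathbb P\{Y\le r+b\}.$$
Only the mean of $p_r$ depends on $r$, so $\|\partial_r^3p_r\|_1\le Ce^{-3\beta r}$ for $r\le0$.

For small $b>0$, choose $r$ with $e^{-\beta r}=b^{-1/6}$. By (B.3),
$$|F(t+3b)-3F(t+2b)+3F(t+b)-F(t)|\le Cb^3e^{-3\beta r}+8\,\mathbb P\{Y\le r+3b\}\le Cb^{5/2}.$$
For $t<r$, the same bound follows directly from (B.3).

A bounded function with third differences uniformly $O(b^{5/2})$ agrees almost everywhere with a function of the Hölder class $C^{2,1/2}$ [16]. Since $F$ is monotone, they agree everywhere. Thus $g=-F'$ is bounded and Lipschitz. It follows that $g(y)^2\le C\,\mathbb P\{|Y-y|\le1\}$, and (B.3) gives exponential decay. ∎

## References

[1] H. Robbins, S. Monro, A stochastic approximation method, Ann. Math. Statist. 22 (1951) 400–407.

[2] L. Huang, H. Hjalmarsson, Recursive estimators with Markovian jumps, Systems Control Lett. 61 (2012) 1009–1016.

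[3] L. Gerencsér, Rate of convergence of recursive estimators, SIAM J. Control Optim. 30 (1992) 1200–1227.

[4] H.-F. Chen, Stochastic Approximation and Its Applications, Kluwer, 2002.

[5] G. Fort, E. Moulines, A. Schreck, M. Vihola, Convergence of Markovian stochastic approximation with discontinuous dynamics, arXiv:1403.6803.

[6] J. Li, Y. Luo, X. Zhang, Shrinking-tube concentration for adaptive Markovian stochastic approximation, arXiv:2609.29833.

[7] R. Buche, H.J. Kushner, Rate of convergence for constrained stochastic approximation algorithms, SIAM J. Control Optim. 40 (2002) 1011–1041.

[8] R. Pemantle, When are touchpoints limits for generalized Pólya urns?, Proc. Amer. Math. Soc. 113 (1991) 235–243.

[9] H. Renlund, Generalized Pólya urns via stochastic approximation, arXiv:1002.3716.

[10] T. Lindvall, Lectures on the Coupling Method, Wiley, 1992.

[11] W. Feller, An Introduction to Probability Theory and Its Applications, vol. II, second ed., Wiley, 1971, Chapter XI.

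[12] W. Philipp, W. Stout, Almost sure invariance principles for partial sums of weakly dependent random variables, Mem. Amer. Math. Soc. 161 (1975).

[13] T. Bonis, Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem, Probab. Theory Related Fields 178 (2020) 827–860.

[14] Y. Bakhtin, Noisy heteroclinic networks, Probab. Theory Related Fields 150 (2011) 1–42.

[15] A. Debussche, M. Romito, Existence of densities for the 3D Navier–Stokes equations driven by Gaussian noise, Probab. Theory Related Fields 158 (2014) 575–596.

[16] H. Triebel, Theory of Function Spaces, Birkhäuser, 1983, Section 2.5.
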